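# A Consistent Information Criterion for Direct Coupling in Distributed Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network of coupled maps, each subsystem may have a multidimensional hidden state of which only one scalar function is recorded. Cliff, Prokopenko and Fitch derived an information criterion for scoring acyclic networks of this kind, but did not show that it selects the network that generated the data. Known guarantees for state space reconstruction reach only the transitive closure. We prove that, for almost every smooth acyclic network, the graph itself is determined by the observations: any sufficiently smooth acyclic model of no greater total dimension that reproduces them contains every true edge. We then give a penalised likelihood score that almost surely recovers the graph and all hidden dimensions from one sufficiently rich trajectory observed in Gaussian noise. The maps need not be invertible. With feedback, the same score recovers the strongly connected components and the direct links between them, and we show that individual edges inside a component need not be identifiable.

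## 1 Introduction

A distributed dynamical system is a collection of nonlinear units that drive one another along the edges of a directed graph. In a synchronous *graph dynamical system* (GDS), the units update simultaneously and each is seen through its own scalar measurement. The *structure learning* problem is to recover the graph from these measurements.

Cliff, Prokopenko and Fitch [1] treat this problem for a directed acyclic graph (DAG). Their main theorems express a log-likelihood through conditional entropies of delay vectors and subtract a complexity penalty to obtain a score. This leaves open whether the best-scoring graph is the true one, and whether the observations determine the true graph at all.

The second question is difficult because hidden coordinates can be changed. If unit 1 drives units 2 and 3, and unit 2 drives unit 3, a rival model can try to store the influence of 1 on 3 in an unobserved coordinate of unit 2. For linear systems this can succeed exactly (Proposition 1).

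Our first result, Theorem 1, is that it fails for almost every smooth system. Our main result, Theorem 2, is a score of the same form as in [1], a log-likelihood minus a penalty, that is strongly consistent. It requires neither acyclicity, invertible dynamics, discretised observations, nor knowledge of the hidden dimensions. Finally, we identify the limiting log-likelihood ratio as a divergence that separates direct from indirect coupling.

## 2 Related Work

The scores in [1] and its sequel [2] rest on the embedding theorems of Takens [3] and Stark [4], and reduce to penalised transfer entropy. Neither paper proves recovery of the latent graph. Convergent cross-mapping [5] uses the same embedding theory, and partial cross-mapping [6] is a numerically validated procedure for removing indirect links. Joly [7] studies generic observability when the graph is given.

The closest theoretical work is that of Cummins, Gedeon and Spendlove [8]. They show that the transitive closure of the interaction graph is the best outcome obtainable by comparing state space reconstructions of a deterministic system. We pass this limit, without contradicting it, by using higher derivatives of the joint observations and not only the existence of maps between reconstructions.

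Exact recovery is known for stochastic systems whose state is observed; see Sun, Taylor and Bollt [9] and, recently, Boussard, Debouchage and Saulus [10]. Lachapelle et al. [11] identify latent graphs by sparsity when the dynamics are stochastic and the observation map is injective. In our setting a measurement does not determine the state of its unit, and there is no independent excitation. For linear networks, Gill and Li [12] characterise distinct networks with identical outputs. Vizuete and Hendrickx [13] found that nonlinearity can help identification, in the different problem of learning the edge functions of a known, externally excited graph.

Several of our techniques have earlier sources. Genericity by polynomial perturbation follows Sauer, Yorke and Casdagli [14], and Lemma 3 is a case of Lin's structural observability [15]. Algebraic obstructions to superpositions of functions go back to Hilbert and Ostrowski [16], and linear superpositions were studied by Vitushkin and Henkin [17]. Derivations are a standard tool for exploiting algebraic independence, as in Ax [18]. Our likelihood uses the nonparametric mixtures of Kiefer and Wolfowitz [19], and Lemma 7 adapts arguments of Ghosal and van der Vaart [20] and Zhang [21].

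## 3 Background

Graphs are directed, have no loops, and have vertex set $\mathcal V=\{1,\dots,M\}$. For a vertex $i$, let $\Pi_i$ consist of $i$ and its parents, let $A_i$ consist of $i$ and its ancestors, and let $[i]$ be its strongly connected component. A set is *ancestral* if it contains the parents of all its members. Both $A_i$ and $A_i\setminus[i]$ are ancestral.

The *condensation* of a graph has the components as vertices, with an edge from one component to another whenever some edge of the graph joins them in that direction. A DAG is its own condensation.

### 3.1 Formal power series

Let $K$ be a field of characteristic zero, let $R=K[[\xi_1,\dots,\xi_d]]$, and let $\mathfrak m$ be the ideal of series with no constant term. We write $\mathrm dg$ for the linear part of $g$. Elements of $\mathfrak m$ with independent linear parts can be completed to a formal coordinate system. For a tuple $z$ of such elements, $K[[z]]\subseteq R$ is the ring of series in $z$.

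A *derivation* of $K$ is an additive map $\delta:K\to K$ satisfying the product rule. Any assignment of values in $K$ to a family that is algebraically independent over $\mathbb Q$ extends to a derivation of $K$ [22, Ch. VIII]. We apply derivations to series coefficientwise. For a series $F$ and a tuple $g$ in $\mathfrak m$, the product rule gives

$$\delta\big(F(g)\big)=(\delta F)(g)+\sum_l(\partial_lF)(g)\,\delta g_l. \tag{1}$$

### 3.2 Thin sets

Manifolds are second countable and have no boundary, and smooth means $C^\infty$. A subset of a manifold is *thin* if it is covered by countably many $C^1$ hypersurfaces. Thin sets are Lebesgue-null. A point is *critical* for a map if the derivative there is not surjective. We use two standard facts.

**Lemma 1.**

(i) *If $u$ is a $C^r$ function, the zeros of $u$ at which some derivative of order at most $r$ is nonzero form a thin set.*

(ii) *The critical values of a real-analytic map into $\mathbb R^d$ form a thin set.*

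*Proof.* (i) Work in a chart. Take a nonvanishing derivative of least order at the point, and remove one differentiation. The point then lies in one of the hypersurfaces $\{\partial^\alpha u=0,\ \nabla\partial^\alpha u\ne0\}$ with $|\alpha|<r$.

(ii) Use induction on the dimension of the domain, dimension zero being trivial. On a connected chart, let $k$ be the maximal rank. If $k=d$, the points of rank $k$ are not critical. If $k<d$, their image is thin by the constant rank theorem. All other points are zeros of a minor that is analytic and not identically zero. By the argument for (i), they lie on countably many analytic hypersurfaces. They remain critical for the restrictions to these hypersurfaces, so the induction hypothesis applies. ∎

### 3.3 Information-theoretic measures

For densities on $\mathbb R^p$, the entropy is $H(q)=-\int q\log q$ and the divergence is $\mathrm{KL}(q\|q')=\int q\log(q/q')$. The density of $\mathcal N(0,\sigma^2I)$ is $\phi_\sigma$.

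## 4 Representing nonlinear dynamical networks as formal systems

We use the model of [1], with the hidden dimensions counted as part of the unknown structure.

**Definition 1 (Synchronous GDS).** A *structure* $B=(G,\langle d^i\rangle)$ is a graph with a positive integer at each vertex. A *system* with structure $B$ consists of $d^i$-dimensional manifolds $\mathcal M^i$, maps $f^i:\prod_{k\in\Pi_i}\mathcal M^k\to\mathcal M^i$, and functions $\psi^i:\mathcal M^i\to\mathbb R$. It evolves on $\mathcal M=\prod_i\mathcal M^i$ by

$$x^i_{n+1}=f^i(x^{\Pi_i}_n),\qquad y^i_n=\psi^i(x^i_n). \tag{2}$$

Put $d=\sum_id^i$ and $\kappa^i=\sum_{k\in A_i}d^k$. For a window length $T$, the *window map* is

$$\Phi:\mathcal M\to\mathbb R^{MT},\qquad \Phi(x_0)=\langle y^i_n\rangle_{i\in\mathcal V,\ 0\le n<T}.$$

Primes will denote the corresponding objects for a rival system.

**Definition 2 (Covering).** $G'$ *covers* $G$ if, for every edge $j\to i$ of $G$, either $[j]'=[i]'$ or $G'$ has an edge from $[j]'$ to $[i]'$.

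An acyclic $G'$ covers $G$ exactly when it contains every edge of $G$.

Along an orbit, the maps are evaluated at different points at different times. This suggests treating their Taylor series at different times as unrelated.

**Definition 3 (Formal system).** A *formal system* over $K$ with structure $B$ consists of $d^i$-tuples of series $f^i_n(u^{\Pi_i})$ for $0\le n<2d-1$, and series $\psi^i_n(u^i)$ for $0\le n<2d$. Here $u^k$ is a block of $d^k$ variables, and all constant terms are zero. Its states and observations in $R$ are

$$x_0=\xi,\qquad x^i_{n+1}=f^i_n(x_n^{\Pi_i}),\qquad y^i_n=\psi^i_n(x^i_n).$$

A second formal system, with $d'=d$, *reproduces* the first if its recursion, started from some $x'_0=h$ with entries in $\mathfrak m$, gives $y'^i_n=y^i_n$ for all $i$ and all $n<2d$.

A smooth system, a point $x_0$, and charts centred at the points $x^i_n$ of its orbit determine a real formal system. For a $C^r$ system we use the Taylor polynomials of degree $r$.

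## 5 Learning direct coupling from data

We first show that exact observations determine the graph (Sec. 5.1). We then construct a score that finds it from noisy data (Sec. 5.2) and interpret the resulting log-likelihood (Sec. 5.3).

### 5.1 Identifiability of synchronous GDSs

Counting parameters does not settle the problem, since a rival may use functions of many more variables than the true system does. Instead, we linearise with a derivation. Lemma 2 is the obstruction for the linearised problem, and Lemma 3 supplies the coordinates needed to reach it. Lemma 4 proves identifiability for formal systems. Lemmas 5 and 6 transfer it to almost every smooth system.

**Lemma 2.** *Let $a_1,\dots,a_m\in R$ and $t\in\mathfrak m$. Let $z_1,\dots,z_m$ be tuples in $\mathfrak m$ such that, for each $\nu$, the entries of $(t,z_\nu)$ have independent linear parts. Then there is $s\ge1$ with*

$$t^s\notin a_1K[[z_1]]+\dots+a_mK[[z_m]].$$

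*Proof.* Fix formal coordinates $(t,w_2,\dots,w_d)$. Let $\mathcal D$ be the ring of differential operators generated by $R$ and the $\partial_{w_l}$. Every element of $\mathcal D$ commutes with multiplication by $t$, and $[\partial_t,\mathcal D]\subseteq\mathcal D$. When $\mathcal D$ is filtered by order, its associated graded ring is a polynomial ring over $R$, which is Noetherian. Hence $\mathcal D$ is left Noetherian [23, §1.6].

Complete $(t,z_\nu)$ to another coordinate system. Differentiation with respect to $t$ in that system sends $t$ to $1$ and annihilates $K[[z_\nu]]$. In the fixed coordinates it therefore has the form $\partial_t-E_\nu$ with $E_\nu\in\mathcal D$. Define

$$Q_{0,\nu}=a_\nu,\qquad Q_{k+1,\nu}=[\partial_t,Q_{k,\nu}]+Q_{k,\nu}E_\nu .$$

By induction, $\partial_t^k(a_\nu\varphi)=Q_{k,\nu}\varphi$ for every $\varphi\in K[[z_\nu]]$.

The rows $Q_k=(Q_{k,\nu})_\nu$ lie in the Noetherian left module $\mathcal D^m$. So $Q_s=\sum_{k<s}S_kQ_k$ for some $s\ge1$ and $S_k\in\mathcal D$. Consequently every $g\in\sum_\nu a_\nu K[[z_\nu]]$ satisfies

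$$\partial_t^sg=\sum_{k<s}S_k\,\partial_t^kg .$$

For $g=t^s$, the left side is $s!$ and the right side is divisible by $t$. Thus $t^s$ is not in the sum. ∎

**Lemma 3.** *For each structure there is a nonzero integer polynomial $P_0$ in the linear coefficients of a formal system with the following property. If $P_0\ne0$, then for all $i$ and $0\le m\le d$,*

$$\mathrm dy^i_m,\dots,\mathrm dy^i_{m+\kappa^i-1}\quad\text{is a basis of}\quad\operatorname{span}\,\mathrm d\xi^{A_i}. \tag{3}$$

*Proof.* Since $A_i$ is ancestral, these $\kappa^i$ forms lie in the stated span. Let $P_0$ be the product over $i$ and $m$ of their determinants. It suffices to make each determinant nonzero in one example.

Regard the scalar coordinates of $x^{A_i}$ as vertices. Allow an arc from a coordinate of unit $k$ to a different coordinate of unit $l$ when $k\in\Pi_l$. Choose a spanning tree of such arcs directed towards the first coordinate of unit $i$, and observe that coordinate.

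Use at every time the matrix $\Lambda$ with distinct diagonal entries $\lambda_a$, with $\Lambda_{ba}=1$ for each tree arc $a\to b$, and with zeros elsewhere. It has an eigenvector for $\lambda_a$ supported on the path from $a$ to the root. The root entry is $\prod_b(\lambda_a-\lambda_b)^{-1}\ne0$, where $b$ runs over the later vertices of that path. In the eigenbasis, the matrix of the forms is therefore a Vandermonde matrix times a diagonal matrix. Both are invertible if the $\lambda_a$ are chosen nonzero. ∎

**Lemma 4.** *Suppose the coefficients of a formal system with structure $B$ are algebraically independent over $\mathbb Q$. If a formal system with structure $B'$ and $d'=d$ reproduces it, then $G'$ covers $G$.*

*Proof.* Suppose that $j\to i$ is an edge of $G$, that $I=[i]'$ and $J=[j]'$ are distinct, and that $G'$ has no edge from $J$ to $I$. Algebraic independence gives $P_0\neq0$, so (3) holds.

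*Step 1: a direction that no relevant rival map sees.* For $U\subseteq\mathcal V$ and $0\le m\le d$, let $L_m(U)$ be the span of the linear parts of the entries of $x'^U_m$.

The observations at times $n\ge m$ are series in $x'_m$, and by (3) their linear parts span a space of dimension $d$. Hence the $d$ entries of $x'_m$ have independent linear parts. In particular,

$$L_m(U_1)\cap L_m(U_2)=L_m(U_1\cap U_2).$$

If $U$ is ancestral in $G'$, then $L_m(U)\subseteq L_0(U)$ and the dimensions agree. So $L_m(U)=L(U)$ does not depend on $m$. Since $\mathrm dy^k_m$ is a nonzero element of $L_m(\{k\})$, for such $U$ we have

$$\mathrm dy^k_m\in L(U)\iff k\in U\qquad(0\le m\le d). \tag{4}$$

We claim that, for $k\in A'_i$ and $0\le m\le d$, the space $L_m(\Pi'_k)$ does not contain both $\mathrm dy^i_{d-1}$ and $\mathrm dy^j_{d-1}$.

- If $k\notin I$, then $\Pi'_k\subseteq A'_i\setminus I$. By (4), the space does not contain $\mathrm dy^i_{d-1}$.
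- If $k\in I$, then $\Pi'_k\cap J=\emptyset$. By (4), $\mathrm dy^j_{d-1}\in L(A'_j)$. If it also lay in $L_m(\Pi'_k)$, it would lie in $L_m(\Pi'_k\cap A'_j)\subseteq L(A'_j\setminus J)$, contrary to (4).

Each of these finitely many spaces therefore contains $\mathrm dy^i_{d-1}+\alpha\,\mathrm dy^j_{d-1}$ for at most one $\alpha$. Choose $\alpha\in\mathbb Q$ avoiding those values, and put $t=y^i_{d-1}+\alpha y^j_{d-1}$. Then

$$\mathrm dt\notin L_m(\Pi'_k)\qquad(k\in A'_i,\ 0\le m\le d). \tag{5}$$

*Step 2: linearising the rival.* Let $\delta$ be any derivation of $K$. The Jacobian of $h=x'_0$ is invertible over $R$, so there is a formal vector field $X=\sum_lv_l\,\partial_{\xi_l}$ with $Xh=\delta h$. Put $\tilde\delta=\delta-X$. By (1) and the ordinary chain rule,

$$
\begin{aligned}
\tilde\delta x'_0&=0,\\
\tilde\delta x'^k_{m+1}&=(\delta f'^k_m)(x'^{\Pi'_k}_m)+Df'^k_m(x'^{\Pi'_k}_m)\,\tilde\delta x'^{\Pi'_k}_m,\\
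\tilde\delta y^i_m&=(\delta\psi'^i_m)(x'^i_m)+D\psi'^i_m(x'^i_m)\,\tilde\delta x'^i_m .
\end{aligned}
$$

Unroll this recursion. For $n\le d$, it writes $\tilde\delta y^i_n$ as a finite sum of terms $a\varphi$, where $a\in R$ does not depend on $\delta$, and $\varphi\in K[[x'^{\Pi'_k}_m]]$ for some $k\in A'_i$ and $m\le d$.

By (3), $y^i_0,\dots,y^i_{\kappa^i-1}$ are coordinates for $K[[\xi^{A_i}]]$. Hence $y^i_d=F(y^i_0,\dots,y^i_{\kappa^i-1})$ for some series $F$. Let $c_l\in R$ be the partial derivatives of $F$ evaluated at these arguments. Then $Xy^i_d=\sum_lc_lXy^i_l$, so $X$ cancels in the following combination:

$$\delta y^i_d-\sum_{l<\kappa^i}c_l\,\delta y^i_l=\tilde\delta y^i_d-\sum_{l<\kappa^i}c_l\,\tilde\delta y^i_l\ \in\ \sum_\nu a_\nu K[[z_\nu]]. \tag{6}$$

Here each $z_\nu$ is one of the tuples $x'^{\Pi'_k}_m$ above. The finite list of pairs $(a_\nu,z_\nu)$ is the same for every $\delta$.

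*Step 3: choosing the derivation.* Let $e=(\partial_1\psi^i_d)(x^i_d)$. Its constant term is one of the algebraically independent coefficients, so $e$ is a unit. By (5) and Lemma 2, there is $s\ge1$ with

$$t^s\notin\sum_\nu e^{-1}a_\nu K[[z_\nu]]. \tag{7}$$

Since $j\in\Pi_i$, the series $\big(\psi^i_{d-1}(u^i)+\alpha\psi^j_{d-1}(u^j)\big)^s$ involves only arguments of $f^i_{d-1}$, and it has no constant term. By algebraic independence, there is a derivation $\delta$ that sends the first component of $f^i_{d-1}$ to this series and annihilates every other coefficient of the true system.

By (1), $\delta x_m=0$ and $\delta y^i_m=0$ for $m\le d-1$, while $\delta y^i_d=e\,t^s$. As $\kappa^i\le d$, the left side of (6) equals $e\,t^s$. This contradicts (7). ∎

Lemma 4 assumes the independence of infinitely many numbers. Because it holds over every field of characteristic zero, one polynomial inequality is enough.

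**Lemma 5.** *For each structure $B$ there are an integer $r=r(B)\ge2$ and a nonzero rational polynomial $P_B$ in the coefficients of degree at most $r$ with the following property. If a real formal system with structure $B$ has $P_B\ne0$, then (3) holds, and $G'$ covers $G$ whenever a real formal system with $d'=d$ reproduces it up to terms of degree greater than $r$.*

*Proof.* Fix one of the finitely many $B'$ with $d'=d$ whose graph does not cover $G$. Treat the coefficients $c$ of the first system, and the coefficients $c'$ of the rival and of $h$, as indeterminates. Let $\mathcal I\subseteq\mathbb Q[c,c']$ be the ideal generated by the coefficients of all the series $y'^i_n-y^i_n$.

Suppose $\mathcal I\cap\mathbb Q[c]=\{0\}$. Then $\mathcal I$ generates a proper ideal of $\mathbb Q(c)[c']$. The quotient by a maximal ideal containing it is a field in which the $c$ are algebraically independent and the rival reproduces the system. This contradicts Lemma 4.

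So there is a nonzero $P_{B,B'}\in\mathcal I\cap\mathbb Q[c]$. It is a combination of finitely many generators of $\mathcal I$, and vanishes whenever they do. Put $P_B=P_0\prod_{B'}P_{B,B'}$. Choose $r\geq 2$ so that all generators used, and all variables of $P_B$, are coefficients of terms of degree at most $r$. ∎

Call a point of a smooth system *certified* if $P_B\ne0$ for some choice of charts along its orbit. Call the system *typical* if its uncertified points form a thin set.

To say that almost every system is typical, we use polynomial perturbations. Suppose that all $\mathcal M^i$ are Euclidean spaces, or that all are compact submanifolds of Euclidean spaces. Let $\rho^i$ be the identity in the first case, and the projection of a tubular neighbourhood onto $\mathcal M^i$ in the second. Given any smooth system, put

$$f^i_\theta=\rho^i\circ(f^i+p^i),\qquad\psi^i_\theta=\psi^i+q^i, \tag{8}$$

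where $p^i$ and $q^i$ are polynomials of degree at most $\gamma$ in the ambient coordinates of $x^{\Pi_i}$ and $x^i$ respectively. Their coefficients form the vector $\theta$, which is restricted to a small ball in the compact case. The structure is unchanged.

**Lemma 6.** *Let $P$ be a nonzero polynomial in the Taylor coefficients of degrees $1,\dots,r$ along an orbit segment of $T$ points, and let $\gamma\ge T(r+1)$. For almost every $\theta$, every $x$ outside a thin set has $P\ne0$ in suitable charts. In particular, if $\gamma\ge2d(r(B)+1)$, almost every system (8) is typical.*

*Proof.* Let $u(\theta,x)$ be smooth on an open set. Then $\{u=0,\ \partial_\theta u\ne0\}$ is a hypersurface. By Sard's theorem, almost every $\theta$ is a regular value of its projection to the parameter space. Over such a $\theta$ we have $\partial_xu\ne0$, so the slice is thin. It therefore suffices to cover the bad pairs $(\theta,x)$ by countably many sets of this form. Fix countable atlases.

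First suppose $x^i_n=x^i_m$ for some $i$ and $m<n<T$, and take $n$ minimal. The points $x_0^{\Pi_i},\dots,x_{n-1}^{\Pi_i}$ are distinct, so we can vary $p^i$ at the last while fixing its values at the others. This moves $x^i_n$ in any direction and fixes $x_0,\dots,x_{n-1}$. Take $u$ to be the difference of the first coordinates of $x^i_n$ and $x^i_m$ in a common chart.

Otherwise, $x^i_0,\dots,x^i_{T-1}$ are distinct for each $i$. Choose charts around them from the atlases. Let $\mathcal J(\theta,x)$ be the vector of Taylor coefficients in these charts, recentred by translation.

Polynomials of degree at most $T(r+1)$ interpolate arbitrary $r$-jets at $T$ distinct points. We can thus fix the values of $p^i$ and $q^i$ on the orbit, which fixes the orbit, and vary their derivatives freely. Since each $\rho^i$ is a submersion, $\partial_\theta\mathcal J$ is surjective. If $P(\mathcal J)=0$, there is a multi-index $\alpha$ with $\partial^\alpha P(\mathcal J)=0$ and $\nabla\partial^\alpha P(\mathcal J)\ne0$. Take $u=(\partial^\alpha P)\circ\mathcal J$.

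Only countably many functions $u$ have been used. ∎

We can now state the identifiability theorem. It places no genericity assumption on the rival, whose manifolds may differ from the true ones.

**Theorem 1.** *Consider a typical system with structure $B$, and let $T\ge2d$. Let a $C^{r(B)}$ system with structure $B'$ and $d'\le d$ satisfy $\Phi(S)\subseteq\Phi'(\mathcal M')$ for some $S\subseteq\mathcal M$. Assume that either*

(a) *$S$ is not Lebesgue-null; or*

(b) *$S$ is not thin, and the rival is real-analytic.*

*Then $d'=d$ and $G'$ covers $G$. Moreover, $\kappa'^i\ge\kappa^i$ for every $i$, with equality only if $A'_i=A_i$. In particular, if $G'$ is acyclic, it contains every edge of $G$.*

*Proof.* Let *small* mean null in case (a) and thin in case (b). Thin sets are small, and smallness is preserved by countable unions and diffeomorphisms. We shrink $S$ several times, keeping it not small.

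Discard the uncertified points. By (3), $\Phi$ is an immersion at the remaining ones. Using a countable cover, we may assume that $S$ lies in an open set $U$ on which $\pi\Phi$ is a diffeomorphism onto an open set, for some coordinate projection $\pi:\mathbb R^{MT}\to\mathbb R^d$.

The critical values of $\pi\Phi'$ form a small set. In case (a) this is Sard's theorem, as $d'\le d$. In case (b) it is Lemma 1(ii). Discard their preimages in $U$. Now each $x\in S$ has a regular point $x'$ of $\pi\Phi'$ with $\Phi'(x')=\Phi(x)$. This forces $d'=d$.

Using another countable cover, we may assume that all these $x'$ lie in one open set $U'$ on which $\pi\Phi'$ is a diffeomorphism onto its image. Then

$$h=(\pi\Phi'|_{U'})^{-1}\circ\pi\Phi$$

is a $C^r$ local diffeomorphism on a neighbourhood of $S$, and $\Phi'\circ h-\Phi$ vanishes on $S$. By Lemma 1(i), all its derivatives up to order $r$ vanish at some $x\in S$. Take Taylor polynomials along the orbits of $x$ and $h(x)$. Lemma 5 shows that $G'$ covers $G$.

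At the same point, (3) gives $\operatorname{span}\mathrm d\xi^{A_i}\subseteq\operatorname{span}\mathrm dh^{A'_i}$, because each $y'^i_n$ depends only on $h^{A'_i}$. These spaces have dimensions $\kappa^i$ and $\kappa'^i$. The form $\mathrm dy^k_0$ lies in the first exactly when $k\in A_i$, and in the second exactly when $k\in A'_i$. Equal dimensions therefore imply $A_i=A'_i$. ∎

Case (b) allows fractal sets of zero volume. It excludes sets confined to countably many smooth constraints, such as smooth synchronisation manifolds.

The next proposition shows that the dimension bound and typicality cannot be dropped, and that covering cannot be replaced by inclusion of edges when there is feedback.

**Proposition 1.**

(i) *The windows of any system are reproduced by a system with the empty graph and total dimension $Md$.*

(ii) *There are linear systems depending nontrivially on each of $1\to2$, $2\to3$ and $1\to3$ whose windows are reproduced by the chain $1\to2\to3$ with the same dimensions.*

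(iii) *Let $G$ be strongly connected, with $M\ge3$ and all $d^k\ge2$. Fix $T$ and any edge $j\to i$. For large $\gamma$ and almost every system (8), some smooth system with the same dimensions and without that edge satisfies $\Phi(S)\subseteq\Phi'(\mathcal M')$ for a nonempty open $S$.*

*Proof.* (i) Give each unit a copy of the whole system, and start all copies at the same state.

(ii) Take dimensions $(1,2,1)$, with $x^2=(u,v)$, $y^2=u$ and $f^3=ax^3+bx^1+cu+ev$, where $b,e\ne0$. Replace the hidden coordinate $v$ by $bx^1+ev$. Unit 2 still depends only on units 1 and 2, and unit 3 no longer depends on unit 1.

(iii) Regard $y^l_m$ as a function of the initial state, and consider the functions $y^l_0$ $(l\in\mathcal V)$ and $y^i_1,\dots,y^i_{d^i}$. Their differentials are independent in the following linear example: every unit reports its first coordinate, and $f^i$ shifts the coordinates of $x^i$ and appends the second coordinate of $x^j$. Apply Lemma 6, with segments of $T+d^i$ points, to the product of a corresponding minor over $T$ starting times. This gives an orbit $x_0,\dots,x_{T-1}$ at each point of which the differentials are independent.

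Choose $k\notin\{i,j\}$. Near each $x_n$, complete these functions to a chart $h_n$ with blocks of sizes $d^l$, arranged so that block $l$ begins with $y^l_0$, block $i$ is $(y^i_0,\dots,y^i_{d^i-1})$, and the second entry of block $k$ is $y^i_{d^i}$. Block $i$ of $h_{n+1}\circ f\circ h_n^{-1}$ then depends only on blocks $i$ and $k$.

Shrink and translate the chart images so that their projections to each $\mathbb R^{d^l}$ are disjoint for different $n$. Cut-off functions now join the local maps and observations into one smooth system, in which $k$ is the only parent of $i$ and the other units may depend on all units. It reproduces the windows starting near $x_0$. ∎

### 5.2 A consistent score for synchronous GDSs

Let the true system have structure $B_*$ and window map $\Phi_*$. Put $p=MT$. The dataset $D$ consists of $N$ windows

$$W_b=\Phi_*(z_b)+\sigma_*Z_b,\qquad b=1,\dots,N, \tag{9}$$

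where the $Z_b$ are independent standard Gaussian vectors in $\mathbb R^p$. The noise level is unknown, but lies in a given interval $[\sigma_-,\sigma_+]\subset(0,\infty)$. The hidden starting states $z_b$ are fixed, or independent of the noise. A single trajectory cut into disjoint windows has $z_b=x_{(b-1)T}$. Noise-free data can be brought to this form by adding noise.

Fix a finite list of candidate structures. For each $B$, fix its manifolds, a compact set $\Omega_B$ of starting states, and a family of systems indexed by a compact metric space $\Theta_B$. We require $(\theta,x)\mapsto\Phi_\theta(x)$ to be continuous on $\Theta_B\times\Omega_B$. The family may be parametric, or it may be an entire closed ball of $C^{r,1}$ maps with the topology of locally uniform convergence.

Let $\mathcal Q_B$ be the set of densities

$$q(w)=\int\phi_\sigma\big(w-\Phi_\theta(x)\big)\,d\nu(x),$$

where $\theta\in\Theta_B$, $\sigma\in[\sigma_-,\sigma_+]$, and $\nu$ is any probability measure on $\Omega_B$. Define the log-likelihood and the score by

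$$\ell(B:D)=\max_{q\in\mathcal Q_B}\sum_{b=1}^N\log q(W_b),\qquad g(B:D)=\ell(B:D)-\lambda(N)\,C(B). \tag{10}$$

This likelihood treats the starting states as independent, but the proofs do not assume that they are. The complexity is

$$C(B)=M^2\Big(Md^2+\sum_i\kappa^i\Big)+e(G),$$

where $e(G)$ is the number of edges of the condensation. Since $\sum_i\kappa^i\le Md$ and $e(G)<M^2$, the function $C$ is strictly increasing in the lexicographic order on $(d,\sum_i\kappa^i,e(G))$.

Call two structures *equivalent* if they have the same components, the same condensation, and the same total dimension in each component. An acyclic structure is equivalent only to itself.

We make two assumptions.

**(A1)** The true system is typical and belongs to the family of the candidate $B_*$. All $z_b$ lie in $\Omega_{B_*}$, and $T\ge2d_*$. All candidate systems are $C^{r(B_*)}$.

**(A2)** Every weak limit point $\mu$ of the empirical measures $\mu_N$ of $z_1,\dots,z_N$ is *rich*. This means that $\operatorname{supp}\mu$ is not null or, if all candidate systems are real-analytic, merely that it is not thin.

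Suppose the empirical measures of a single trajectory converge to $\mu_0$. Then every limit point satisfies $\mu\le T\mu_0$. So (A2) holds if $\mu_0$ is absolutely continuous or, in the analytic case, gives zero mass to every $C^1$ hypersurface. For example, smooth expanding maps of tori have an ergodic invariant measure equivalent to volume [24]. Weakly coupled expanding maps thus give, for every structure, an open set of systems in which almost every trajectory satisfies (A2).

Choose $\varrho$ so that all the sets $\Phi_\theta(\Omega_B)$ lie in the closed ball of radius $\varrho$ about the origin. Let $\mathcal Q$ be the set of densities $\phi_\sigma*\nu$, with $\sigma\in[\sigma_-,\sigma_+]$ and $\nu$ a probability measure on this ball. Uniformly on $\mathcal Q$,

$$|\log q(w)|\le c(1+|w|^2),\qquad|\nabla\log q(w)|\le c(1+|w|).$$

Give $\mathcal Q$ the metric $\sup_w|\log q(w)-\log q'(w)|/(1+|w|^3)$. By these bounds, $(\sigma,\nu)\mapsto q$ is continuous for weak convergence of $\nu$. Hence $\mathcal Q$ and each $\mathcal Q_B$ are compact. By dominated convergence, $\mathrm{KL}$ is continuous on $\mathcal Q\times\mathcal Q$. Therefore

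$$\Delta_B(q)=\min_{q'\in\mathcal Q_B}\mathrm{KL}(q\|q')$$

is continuous on $\mathcal Q$.

**Lemma 7.** *Let $W_b=m_b+\sigma_*Z_b$ for any fixed sequence with $|m_b|\le\varrho$, and put $q_N=\frac1N\sum_b\phi_{\sigma_*}(\cdot-m_b)$. Almost surely,*

$$\sup_{q\in\mathcal Q}\sum_{b=1}^N\log\frac{q(W_b)}{q_N(W_b)}=O\big((\log N)^{p+1}\big), \tag{11}$$

*and for each candidate $B$,*

$$\ell(B:D)=-N\,H(q_N)-N\,\Delta_B(q_N)+o(N). \tag{12}$$

*Proof.* Almost surely, $\max_{b\le N}|W_b|\le\log N$ for all large $N$. For $|w|\le\log N$, write

$$q(w)=\phi_\sigma(w)\int e^u\,d\nu(m),\qquad u=\sigma^{-2}\big(w\cdot m-\tfrac12|m|^2\big).$$

Here $|u|\le c_0\log N$, so the integral is at least $N^{-c_0}$. Replace $e^u$ by its Taylor polynomial of degree $k=\lceil c_1\log N\rceil$. For large $c_1$, the error is at most $N^{c_0}(ec_0\log N/k)^k\le N^{-c_0-2}$. The replacement is a polynomial in $m/\varrho$ of degree at most $2k$, and the absolute values of its coefficients sum to at most $N^{c_2}$. Also, $|\partial_\sigma\log q(w)|=O(\log^2N)$.

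Round $\sigma$, and the $O(\log^pN)$ moments of $m/\varrho$ of degree at most $2k$, to a grid of mesh $N^{-c_0-c_2-2}$. For large $N$, two densities with the same rounded values have logarithms within $1/N$ on $|w|\le\log N$. Choose one density for each rounded value that occurs. This gives a deterministic set $\mathcal F_N\subseteq\mathcal Q$ with $\log|\mathcal F_N|=O((\log N)^{p+1})$.

For fixed $q$, independence and the arithmetic–geometric mean inequality give

$$\mathbb E\prod_b\frac{q(W_b)}{q_N(W_b)}=\prod_b\int\frac q{q_N}\,\phi_{\sigma_*}(\cdot-m_b)\le\Big(\int\frac q{q_N}\,q_N\Big)^N=1.$$

By Markov's inequality, the probability that the sum in (11) exceeds $\log|\mathcal F_N|+2\log N$ for some $q\in\mathcal F_N$ is at most $N^{-2}$. The Borel–Cantelli lemma gives (11).

For fixed $q$, the variables $\log q(W_b)$ are independent with bounded variances. Hence $\frac1N\sum_b\log q(W_b)-\int q_N\log q\to0$ almost surely. The averages of $1+|W_b|^3$ are almost surely bounded, as are their expectations. Compactness of $\mathcal Q$ therefore makes the convergence uniform in $q$. Maximising over $\mathcal Q_B$ gives (12). ∎

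For a probability measure $\mu$ on $\Omega_{B_*}$, write $q_\mu=\int\phi_{\sigma_*}(\cdot-\Phi_*(x))\,d\mu(x)$.

**Lemma 8.** *Assume (A1), and let $\mu$ be rich. If $\Delta_B(q_\mu)=0$ and $d\le d_*$, then $G$ covers $G_*$ and $C(B)\ge C(B_*)$. Equality holds only if $B$ is equivalent to $B_*$.*

*Proof.* Since the minimum is attained, $\phi_{\sigma_*}*\nu_*=\phi_\sigma*\nu$. Here $\nu_*$ is the image of $\mu$ under $\Phi_*$, and $\nu$ is supported in $\Phi_\theta(\Omega_B)$ for some $\theta$. If $\sigma\ne\sigma_*$, Fourier transforms show that one of $\nu,\nu_*$ is a Gaussian convolution of the other, which contradicts compact support. So $\sigma=\sigma_*$ and $\nu=\nu_*$. It follows that

$$\Phi_*(\operatorname{supp}\mu)\subseteq\Phi_\theta(\Omega_B).$$

By Theorem 1, $d=d_*$, the graph $G$ covers $G_*$, and $\kappa^i\ge\kappa^i_*$ for all $i$. If one of these inequalities is strict, then $C(B)>C(B_*)$.

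Otherwise, the two graphs have the same sets $A_i$, and hence the same components. The equalities $\kappa^i=\kappa^i_*$ give equal component dimensions, by induction along the condensation. Covering now says that the condensation of $G$ contains that of $G_*$. Thus $e(G)\ge e(G_*)$, with equality only if the condensations coincide. ∎

**Theorem 2.** *Assume (A1) and (A2), and let*

$$\lambda(N)/(\log N)^{p+1}\to\infty,\qquad\lambda(N)/N\to0,$$

*as holds for $\lambda(N)=\sqrt N$. Almost surely, for all sufficiently large $N$, every maximiser of the score (10) is equivalent to $B_*$. In particular, if the true graph is a DAG, the unique maximiser has exactly the true edges and the true dimension at every vertex, even when the candidates include graphs with cycles.*

*Proof.* Condition on the $z_b$, and apply Lemma 7 with $m_b=\Phi_*(z_b)$. Then $q_N=q_{\mu_N}\in\mathcal Q_{B_*}$. Let $B$ be a candidate that is not equivalent to $B_*$.

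Suppose $C(B)>C(B_*)$. Since $\ell(B_*:D)\ge\sum_b\log q_N(W_b)$ and $C$ is integer valued, (11) gives

$$g(B:D)-g(B_*:D)\le O\big((\log N)^{p+1}\big)-\lambda(N)\to-\infty.$$

Suppose instead that $C(B)\le C(B_*)$, so that $d\le d_*$. By Lemma 8, $\Delta_B(q_\mu)>0$ for every limit point $\mu$ of $(\mu_N)$. Compactness and continuity give $\liminf_N\Delta_B(q_N)>0$. Since $\Delta_{B_*}(q_N)=0$, (12) gives

$$g(B:D)-g(B_*:D)\le-N\Delta_B(q_N)+o(N)+\lambda(N)C(B_*)\to-\infty.$$

There are finitely many candidates, so the result follows. ∎

### 5.3 The log-likelihood and direct coupling

In [1], the log-likelihood ratio is a sum of transfer entropies. Here the first term of (12) does not depend on the candidate, and the role of transfer entropy is taken by $\Delta_B$.

**Proposition 2.** *Assume (A1), and let $\mu_N\to\mu$ with $\mu$ rich. Almost surely,*

$$\frac1N\big(\ell(B_*:D)-\ell(B:D)\big)\to\Delta_B(q_\mu).$$

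*The limit is zero if the family of $B$ contains the true system and $\Omega_B\supseteq\operatorname{supp}\mu$. It is positive if $B$ is acyclic, has $d\le d_*$, and omits a true edge, even if it retains an indirect path between the endpoints.*

*Proof.* The limit follows from (12) and continuity. In the first case $q_\mu\in\mathcal Q_B$. In the second, $G$ does not cover $G_*$, and Lemma 8 applies. ∎

This positive gap also tolerates small departures from the model, such as dynamical noise that changes the window statistics only slightly.

**Proposition 3.** *Assume (A1), and let $\mu$ be rich. For each sufficiently small $\eta>0$, there is a weak neighbourhood $\mathcal U$ of the image of $\mu$ under $\Phi_*$ with the following property. If the data are as in Lemma 7, and the empirical measures of the $m_b$ eventually lie in $\mathcal U$, then the conclusion of Theorem 2 holds with $\lambda(N)=\eta N$.*

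*Proof.* By Lemma 8, we can take $\eta$ so small that $\eta C(B_*)<\Delta_B(q_\mu)$ for every inequivalent $B$ with $C(B)\le C(B_*)$. Then every inequivalent candidate satisfies

$$\Delta_B(q)+\eta C(B)>\Delta_{B_*}(q)+\eta C(B_*)$$

at $q=q_\mu$. By continuity, these finitely many inequalities hold with a uniform margin near $q_\mu$. Choose $\mathcal U$ accordingly and apply (12). ∎

## 6 Discussion and future work

We have shown that one scalar measurement per unit determines the direct couplings of almost every smooth acyclic network, and that a penalised likelihood recovers them. The argument uses only forward iterates and local coordinates. It therefore covers non-invertible maps and feedback without the extensions of the embedding theorems that were left as conjectures in [1].

The results have limits. The proof gives no explicit bound on the order $r(B)$, and no lower bound on the gaps $\Delta_B$, so it yields no sample size. The score does not decompose over vertices, and is much harder to maximise than the score of [1]. Genericity refers to general smooth couplings, and Proposition 1(ii) shows that a restricted class can contain unidentifiable systems. Finally, dynamical noise is treated only through Proposition 3.

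Two questions follow. The first is whether the graph remains identifiable under dynamical noise of arbitrary strength. The second is whether global properties of the dynamics can identify edges inside a feedback component, since the obstruction in Proposition 1(iii) is local.
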